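# A SHORT PROOF OF MARRON'S OPTIMALITY THEOREM FOR MODIFIED LIKELIHOOD CROSS-VALIDATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marron (1984) showed that a modified cross-validated log-likelihood of a kernel density estimator, after centering and scaling, is asymptotically equivalent to a weighted mean integrated square error. The equivalence is uniform over bandwidths in $[n^{-1+\delta},n^{-\delta}]$. The kernel is Hölder continuous and compactly supported, and the error is measured on a compact interval where the density is bounded away from zero. We give a short proof that uses only the inequalities of Bernstein and of Efron and Stein. One identity, for the effect of deleting an observation, replaces the analysis of multiple sums. The proof also gives almost sure convergence, and it requires only that the density be bounded on the line and continuous at the points of the interval.

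AMS Subject Classification: Primary 62G07, Secondary 62G20, 60E15.

Keywords: Kernel density estimation, bandwidth selection, likelihood cross-validation, Efron–Stein inequality.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on the real line. For a kernel $K$ and a bandwidth $h>0$, write $K_h(u)=h^{-1}K(u/h)$. The kernel estimator and its leave-one-out versions are

$$\hat f(x,h)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad \hat f_j(x,h)=\frac1{n-1}\sum_{i\ne j}K_h(x-X_i).\tag{1.1}$$

Given a weight $w\ge0$, one would like the bandwidth to come close to minimizing

$$\mathrm{MISE}(h)=E\int[\hat f(x,h)-f(x)]^2w(x)\,dx.\tag{1.2}$$

Habbema, Hermans and van den Broek (1974) proposed maximizing $\prod_j\hat f_j(X_j,h)$. Chow, Geman and Wu (1983) proved a consistency theorem for this rule. Hall (1982) found that a version restricted to an interval can select bandwidths of the wrong order. Marron (1984) proved that a corrected version is asymptotically optimal for a particular weight, under the assumptions recalled in section 3. The journal version of that report is Marron (1985), and Marron (1987) treats more general estimators. Related approximations of MISE by random error measures are in Marron and Härdle (1986).

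The 1984 proof expands the log-likelihood into a linear and a quadratic term. It justifies the expansion by a uniform consistency lemma from another paper, and for the linear term it refers to a similar argument there. It handles the quadratic term through cumulants of all orders, sorting the patterns of repeated indices into seven cases.

Here the two terms are kept together, and the quadratic term is never expanded into a multiple sum. Their total has an explicit mean, and it is concentrated because deleting one observation changes it very little. This principle is well known. Devroye (1991) used it for the $L^1$ error of density estimators. Celisse and Mary-Huard (2015) and Abou-Moustafa and Szepesvári (2017) applied inequalities of Efron–Stein type to cross-validation; see also the survey by Lei (2025). Avelin and Viitasaari (2022) obtained leave-one-out bounds that cover smooth kernel estimators when the data satisfy a logarithmic Sobolev inequality. What is added here is a deletion estimate, Lemma B2, sharp enough to give an error of smaller order than MISE over the whole range of bandwidths.

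Section 2 describes the criterion, and section 3 states the theorem. Section 4 compares the argument with earlier ones. The complete proof is in section 5.

## 2. The modified cross-validation function

Fix finite $a<b$ such that $f$ is bounded away from zero on $[a,b]$. Let $I$ be the indicator of $[a,b]$, and put

$$p=\int_a^bf(x)\,dx,\qquad \rho(y)=\int_a^bK_h(x-y)\,dx.$$

Marron's criterion, which incorporates suggestions of Ruppert and Bloomfield, is

$$\hat L(h)=\prod_{j:\,X_j\in[a,b]}\max\{\hat f_j(X_j,h),0\}\ \prod_{j=1}^ne^{-\rho(X_j)}.\tag{2.1}$$

The following heuristic motivates the proof but is not used in it. An observation $X_k$ helps to predict each of the others. To first order, this adds

$$\frac1{n-1}\sum_{j\ne k,\ X_j\in[a,b]}\frac{K_h(X_j-X_k)}{f(X_j)}$$

to $\log\hat L(h)$. Given $X_k$, this is an average of independent variables with mean exactly $\rho(X_k)$, so the factor $e^{-\rho(X_k)}$ nearly cancels it. The observation is also predicted by the others. That contributes approximately $I(X_k)\log f(X_k)$, which does not involve $h$ and can be removed by centering with

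$$R=p-\frac1n\sum_{j:\,X_j\in[a,b]}\log f(X_j).\tag{2.2}$$

Thus $\log\hat L(h)+nR$ should depend only slightly on the value of any one observation.

## 3. The asymptotic optimality theorem

The assumptions are as follows.

(3.1) The bandwidth lies in $H_n=[n^{-1+\delta},n^{-\delta}]$, where $0<\delta\le1/2$.

(3.2) The density $f$ is bounded on $\mathbb R$ and continuous at every point of $[a,b]$, and $\inf_{[a,b]}f>0$.

(3.3) The kernel $K$ has compact support and integral 1, and it is Hölder continuous with some exponent $\gamma\in(0,1]$.

(3.4) The weight $w$ equals $1/f$ on $[a,b]$ and $0$ elsewhere.

The kernel may be asymmetric and may take negative values. These are the assumptions of Marron (1984), except that he requires $f$ to be Hölder continuous on $\mathbb R$. A Hölder continuous density is bounded, so his case is included.

**Theorem 1.** *Assume (3.1)–(3.4), and let*

$$D_n=\sup_{h\in H_n}\left|\frac{-2n^{-1}\log\hat L(h)-2R-\mathrm{MISE}(h)}{\mathrm{MISE}(h)}\right|.$$

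*Then $P[D_n>\varepsilon]=O(n^{-r})$ for all $\varepsilon,r>0$. In particular, $D_n\to0$ in probability and almost surely.*

Optimality follows at once. Let $\hat h$ maximize $\hat L$ over $H_n$. If $D_n<1$, then $(1-D_n)\mathrm{MISE}(\hat h)\le(1+D_n)\mathrm{MISE}(h)$ for every $h\in H_n$. Hence, under the same assumptions,

$$\frac{\mathrm{MISE}(\hat h)}{\inf_{h\in H_n}\mathrm{MISE}(h)}\to1\quad\text{almost surely.}$$

## 4. Remarks

**Remark 4.1.** Convergence in probability of $D_n$ is Theorem 1 of Marron (1984). The display in that theorem has $R$ in place of $2R$. This is a misprint, since equation (3.6) of the report and the expansion in its proof both give $2R$. Like that theorem, ours says nothing about bandwidths outside $H_n$.

**Remark 4.2.** The usual modern approach to such results is concentration of degenerate $U$-statistics. Lerasle, Magalhães and Reynaud-Bouret (2015) carry this out for least squares criteria. For the likelihood, the quadratic term is a sum over triples of observations. One would split it into degenerate components of orders up to three, estimate several norms of their kernels, and apply inequalities such as those of Giné, Latała and Zinn (2000) and Adamczak (2006). The proof below needs neither that decomposition nor those inequalities. It also needs no uniform consistency theorem and no rate for the bias.

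The detailed comparison in section 1 is with the 1984 report. I did not have the full texts of Marron (1985, 1987) or Marron and Härdle (1986). As I recall them, they also rest on high moments of multiple sums, estimated term by term.

**Remark 4.3.** Several ingredients are borrowed. The expansion of the logarithm and the use of a fine grid of bandwidths are as in Marron (1984), who builds on Hall (1982). Lemma B1 is a crude form of the moment inequalities of Boucheron, Bousquet, Lugosi and Massart (2005), and its proof is a simple version of their induction on moments. Inequality (5.14) is Schur's test for the norm of a matrix.

## 5. Proof of Theorem 1

Two classical results will be used; see Theorems 2.10 and 3.1 of Boucheron, Lugosi and Massart (2013).

*Bernstein's inequality.* If $Y_1,\dots,Y_N$ are i.i.d., $|Y_1|\le B$ and $t>0$, then with probability at least $1-2e^{-t}$,

$$\Big|\frac1N\sum_iY_i-EY_1\Big|\le\sqrt{\frac{2t\,EY_1^2}{N}}+\frac{Bt}N.\tag{5.1}$$

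*The Efron–Stein inequality.* If $Z,Z_1,\dots,Z_n$ are bounded functions of independent variables $X_1,\dots,X_n$, and $Z_k$ does not depend on $X_k$, then

$$\operatorname{Var}Z\le E\sum_k(Z-Z_k)^2.\tag{5.2}$$

Throughout, $n$ is sufficiently large and $X$ has density $f$. The positive constants $c$ and $C$ may change from line to line, but do not depend on $n$, $h$ or the sample. All estimates are uniform in $h\in H_n$.

**Notation.** Put

$$g(x,y)=w(x)K_h(x-y),\qquad \beta(x)=w(x)\int K(u)[f(x-hu)-f(x)]\,du.$$

Continuity of $f$ on the compact interval, together with the compact support of $K$, gives $\|\beta\|_\infty=o(1)$. Since $f$, $w$ and $K$ are bounded and $wf=I$, for all $x$ and $y$ we have

$$|g(x,y)|\le C/h,\qquad E|g(x,X)|+E|g(X,y)|\le C,\tag{5.3}$$

$$Eg(x,X)=I(x)+\beta(x),\qquad Eg(X,y)=\rho(y).\tag{5.4}$$

Let $A_{jk}=g(X_j,X_k)/(n-1)$ for $j\ne k$, and let $A_{kk}=0$. From the row and column sums of this matrix, form

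$$\Delta_j=\sum_kA_{jk}-I(X_j),\qquad \Gamma_k=\sum_jA_{jk}-\rho(X_k).$$

Thus $\Delta_j=\hat f_j(X_j,h)/f(X_j)-1$ if $X_j\in[a,b]$, and $\Delta_j=0$ otherwise.

The theorem compares $F=-2\log\hat L(h)-2nR$ with $m=n\,\mathrm{MISE}(h)$. When $\max_j|\Delta_j|\le1/2$, the truncation in (2.1) has no effect, and

$$F=\sum_j[-2\log(1+\Delta_j)+2\rho(X_j)]-2np.\tag{5.5}$$

In that case Taylor's theorem gives $|F-T|\le2\sum_j|\Delta_j|^3$, where $T$ is defined for every sample by

$$T=\sum_j[\Delta_j^2-2\Delta_j+2\rho(X_j)]-2np.\tag{5.6}$$

**The mean of $T$.** Let $v=\int\operatorname{Var}[g(x,X)]f(x)\,dx$ and $s=E\beta(X)^2$. Since $w=w^2f$, splitting into variance and squared bias gives

$$m=v+ns,\qquad E\Delta_j^2=\frac v{n-1}+s.$$

By (5.4), $E\Delta_j=E\rho(X)-p$. Hence $ET=nE\Delta_1^2$, and

$$0\le ET-m=\frac v{n-1}\le\frac m{n-1}.\tag{5.7}$$

Moreover,

$$hv=\int_a^b\!\int K(u)^2\,\frac{f(x-hu)}{f(x)}\,du\,dx+O(h)\longrightarrow(b-a)\int K^2>0,$$

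so $m\ge c/h\ge cn^\delta$. From now on let $t=n^{\delta/4}$ and $\eta=\sqrt{t/(nh)}$. Using also $nh\ge n^\delta$, we obtain

$$t/m\le Cn^{-3\delta/4},\qquad n\eta^2\le Ctm,\qquad \eta\le t\eta\le n^{-\delta/8}.\tag{5.8}$$

The theorem will be deduced from two statements about a single bandwidth.

**Lemma A.** *For each $h\in H_n$ there is an event $G_h$, with $P[G_h^c]\le(8n+2)e^{-t}$, on which for every $k$*

$$|\Delta_k-\beta(X_k)|+|\Gamma_k|\le C\eta,\qquad \sum_j(|A_{kj}|+|A_{jk}|)\le C,\tag{5.9}$$

*and on which*

$$\sum_j\beta(X_j)^2\le Cm.\tag{5.10}$$

**Lemma B.** *For all $\varepsilon,r>0$, $\ \sup_{h\in H_n}P[\,|T-ET|>\varepsilon m\,]=O(n^{-r})$.*

**Deduction of the theorem.** On $G_h$ we have $\max_j|\Delta_j|\le\|\beta\|_\infty+C\eta\le1/4$. By (5.8)–(5.10), on this event

$$|F-T|\le C\sum_j|\beta(X_j)|^3+Cn\eta^3\le C(\|\beta\|_\infty+t\eta)\,m=o(m).$$

Combine this with (5.7) and Lemma B. For each $h$, outside an event of probability $O(n^{-r})$,

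$$\max_j|\Delta_j|\le1/4\quad\text{and}\quad|F-m|\le\varepsilon m/2.\tag{5.11}$$

Take a grid in $H_n$ with $O(n^{5/\gamma})$ points, such that each $h\in H_n$ is within $n^{-5/\gamma}$ of a grid point $h'$. Since $r$ is arbitrary, (5.11) holds at all grid points simultaneously with probability $1-O(n^{-r})$. Suppose that it does.

Both $K_h(u)$ and $K_{h'}(u)$ vanish unless $|u|\le C$, and $|1/h-1/h'|\le n^2|h-h'|$. So by (3.3),

$$\|K_h-K_{h'}\|_\infty\le Cn^2|h-h'|+Cn(n^2|h-h'|)^\gamma\le Cn^{-2}.$$

Passing from $h'$ to $h$ therefore changes $\Delta_j$, $\rho$ and $\hat f$ by at most $Cn^{-2}$. In particular, (5.5) holds at both bandwidths, and $F$ changes by at most $C/n$. Since $|\hat f-f|\le Cn$ and $w$ is integrable, (1.2) shows that $m$ changes by at most $C$. As $m\ge cn^\delta$,

$$|F(h)-m(h)|\le\varepsilon m(h)/2+C\le\varepsilon m(h)\qquad\text{for all }h\in H_n.$$

This says that $D_n\le\varepsilon$, and so proves the probability bound. Almost sure convergence follows by the Borel–Cantelli lemma.

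**Proof of Lemma A.** Fix $k$ and condition on $X_k$. Each of the four sums

$$\sum_jA_{kj},\qquad\sum_jA_{jk},\qquad\sum_j|A_{kj}|,\qquad\sum_j|A_{jk}|$$

is then an average of $n-1$ i.i.d. variables. By (5.3), these variables have absolute value and second moment at most $C/h$. By (5.1), each sum is within $C(\eta+\eta^2)\le C\eta$ of its conditional mean, except with probability at most $2e^{-t}$. The first two means are given by (5.4), and the last two are bounded by (5.3). This gives (5.9).

Next apply (5.1) to the variables $\beta(X_j)^2$. They lie in $[0,1]$, and so have second moment at most $s$. Except with probability at most $2e^{-t}$,

$$\sum_j\beta(X_j)^2\le ns+\sqrt{2tns}+t\le2ns+2t\le Cm.$$

Let $G_h$ be the event that all $4n+1$ bounds hold. ∎

**Proof of Lemma B.** We use a general moment inequality and a deletion estimate.

**Lemma B1.** *In the setting of (5.2), let $V=\sum_k(Z-Z_k)^2$. For $q=1,2,4,8,\dots$ there is a constant $C_q$, depending only on $q$, such that $E(Z-EZ)^{2q}\le C_qEV^q$.*

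**Lemma B2.** *There are bounded functions $T_k$ of the sample, with $T_k$ not depending on $X_k$, such that $\sum_k(T-T_k)^2$ is at most $Ctm$ on $G_h$ and at most $Cn^5$ everywhere.*

Together with the bound on $P[G_h^c]$, these give

$$E(T-ET)^{2q}\le C(tm)^q+Cn^{5q+1}e^{-t}\le C(tm)^q.$$

By Markov's inequality and (5.8),

$$P[\,|T-ET|>\varepsilon m\,]\le C(t/m)^q\le Cn^{-3\delta q/4}.$$

Taking $q$ large proves Lemma B. ∎

**Proof of Lemma B1.** Subtracting $EZ$ from $Z$ and from each $Z_k$, we may assume that $EZ=0$. The case $q=1$ is (5.2). For $q\ge2$, the mean value theorem gives $|Z^q-Z_k^q|\le q|Z-Z_k|(|Z|+\sqrt V)^{q-1}$. Applying (5.2) to $Z^q$ therefore yields

$$EZ^{2q}\le(EZ^q)^2+q^2E\big[V(|Z|+\sqrt V)^{2q-2}\big].$$

By induction, the first term on the right is at most $C_{q/2}^2(EV^{q/2})^2\le C_{q/2}^2EV^q$. By Young's inequality, the second is at most $\frac12EZ^{2q}+C_q'EV^q$. Move $\frac12EZ^{2q}$ to the left side. ∎

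**Proof of Lemma B2.** For $j\ne k$, the variable $\Delta_j-A_{jk}$ does not depend on $X_k$. Hence neither does

$$T_k=\sum_{j\ne k}\big[(\Delta_j-A_{jk})^2-2(\Delta_j-A_{jk})+2\rho(X_j)\big]-2np.$$

Subtracting this from (5.6) gives the deletion identity

$$T-T_k=\Delta_k^2-2\Delta_k-2\Gamma_k+2\sum_jA_{jk}\Delta_j-\sum_jA_{jk}^2.\tag{5.12}$$

For every sample, $|A_{jk}|\le C/(nh)\le C\eta\le C$. So $|\Delta_j|$ and $|\Gamma_j|$ are at most $Cn$, and $|T-T_k|\le Cn^2$. This gives the bound $Cn^5$.

On $G_h$, (5.9) gives $|\Delta_k|\le1$, $|\Gamma_k|\le C\eta$ and $\sum_jA_{jk}^2\le C\eta$. Thus

$$|T-T_k|\le3|\Delta_k|+C\eta+2\sum_j|A_{jk}||\Delta_j|.\tag{5.13}$$

By the Cauchy–Schwarz inequality and the bounds on the absolute row and column sums in (5.9),

$$\sum_k\Big(\sum_j|A_{jk}||\Delta_j|\Big)^2\le\sum_k\Big(\sum_j|A_{jk}|\Big)\Big(\sum_j|A_{jk}|\Delta_j^2\Big)\le C\sum_j\Delta_j^2.\tag{5.14}$$

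Square (5.13), sum over $k$, and use (5.14) and (5.8)–(5.10):

$$\sum_k(T-T_k)^2\le C\sum_j\Delta_j^2+Cn\eta^2\le C\sum_j\beta(X_j)^2+Cn\eta^2\le Ctm.$$

This proves Lemma B2, and with it Theorem 1. ∎
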